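\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{\bf Nonzero targets and the limits of linear approximation for analytic quasi-linear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Kumar, Liu and Zhang showed that a quasi-linear parabolic equation and its linearization can be steered from small data to zero by controls that agree up to a quadratic error. We show that zero cannot be replaced by an arbitrary small target of the linear system. In every dimension, for every equation with analytic nonlinearities and a non-constant principal part, arbitrarily small smooth controls steer the linearization to states that no $C^{3+\delta,\frac{3+\delta}{2}}$ solution of the quasi-linear system attains, whatever its initial datum and control.

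For small trajectories on an interval, starting from zero and controlled at both ends, we determine what remains true. The reachable states are exactly those that belong to a Bergman--Sobolev space on a square after a reparametrization depending on the state. If the principal coefficient differs from a constant at order $k$, and targets are measured on a square enlarged by a small margin $\eta$, then the quadratic estimate holds for targets of size at most $c\eta^{1/k}$, and reachability fails for a target of size at most $C\eta^{1/k}$.
\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, linear approximation, reachable set, holomorphic extension

\medskip
\noindent{\bf AMS subject classifications}. 93B03, 93B05, 35K59

\section{Introduction}

Fix $T>0$, $\delta\in(0,1)$ and a bounded domain $\Omega\subset\R^n$ of class $C^4$, and write $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Let $\xi_0\in C_0^\infty(\Omega)$ be nonnegative, with non-empty support $S$. We study the system
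\begin{equation}\label{QL}
\begin{cases}
y_t-\sum\limits_{i,j=1}^n\big(a^{ij}(y,\nabla y)y_{x_i}\big)_{x_j}+f(y,\nabla y)=\xi_0u&\text{in }Q,\\
y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0\ \text{ in }\Omega.
\end{cases}
\end{equation}
Here $f$ and $a^{ij}=a^{ji}$ are $C^3$ functions of $(s,\zeta)\in\R\times\R^n$, the matrix $(a^{ij})$ is positive definite, and $f$ and $\nabla f$ vanish at the origin. After a linear change of the space variable, $(a^{ij}(0,0))=\Id$, and the linearized system is
\begin{equation}\label{LIN}
\begin{cases}
w_t-\Delta w=\xi_0v&\text{in }Q,\\
w=0\ \text{ on }\Sigma,\qquad w(\cdot,0)=y_0\ \text{ in }\Omega.
\end{cases}
\end{equation}

Kumar, Liu and Zhang \cite[Theorem 1.1]{KLZ} proved that, for small compatible $y_0$, there are controls for which $y(\cdot,T)=w(\cdot,T)=0$ and
\begin{equation}\label{quad}
|u-v|_{C^{1+\delta,\frac{1+\delta}{2}}(\overline Q)}+|y-w|_{C^{3+\delta,\frac{3+\delta}{2}}(\overline Q)}\le C|y_0|^2_{C^{3+\delta}(\overline\Omega)}.
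\end{equation}
They also consider controllability to trajectories, but there each system has its own target. Our aim is to decide whether the zero state in this theorem can be replaced by a small common target. In terms of heat conduction, we ask whether a temperature profile that is cheap to produce at constant conductivity can still be produced when the conductivity depends on the temperature or on its gradient.

We write the equation in \eqref{QL} as $y_t=A(y,\nabla y):\nabla^2y+B(y,\nabla y)+\xi_0u$, where
$$
A^{ij}=a^{ij}+\frac12\sum_{l}\big(a^{li}_{\zeta_j}+a^{lj}_{\zeta_i}\big)\zeta_l,\qquad B=\sum_{i,j}a^{ij}_s\zeta_i\zeta_j-f .
$$
The symbol $|\cdot|_X$ denotes the norm of $X$. Parabolic H\"older spaces are as in \cite{KLZ}, and $C^{2,1}$ consists of the functions for which $y,\nabla y,\nabla^2y,y_t$ are bounded and continuous. Our assumption is the following.
\begin{itemize}
\item[{\bf (A)}] The functions $a^{ij}$ and $f$ are real analytic near the origin, and $A-\Id$ does not vanish identically near the origin.
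\end{itemize}
We denote by $k\ge1$ the order to which $A-\Id$ vanishes there. The first main result answers the question negatively for every such equation.

\begin{theorem}\label{th1}
Assume {\bf (A)}. There exist $v\in C^\infty(\overline Q)$, vanishing for $t\le T/2$, and $\eps_0>0$ with the following property. Let $w$ solve \eqref{LIN} with $y_0=0$, and let $0<\eps\le\eps_0$. Then no solution $y\in C^{3+\delta,\frac{3+\delta}{2}}(\overline Q)$ of \eqref{QL}, with any initial datum and any control, satisfies $y(\cdot,T)=\eps w(\cdot,T)$.

More precisely, there is a point $x_*\in S$ such that, for any ball $U$ centered at $x_*$ and any $t_0<T$, no function $y\in C^{3+\delta,\frac{3+\delta}{2}}(\overline U\times[t_0,T])$ solves the uncontrolled equation in $(U\setminus S)\times(t_0,T)$ and equals $\eps w(\cdot,T)$ in $U$ at time $T$.
\end{theorem}

A boundary condition can obstruct reachability through compatibility conditions, even for semi-linear equations (see \cite{LRR}). Theorem \ref{th1} uses no boundary condition for $y$. Its obstruction comes from the principal part and is located at the edge of the control region.

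To measure this obstruction, we take $n=1$ and consider an interval $I=(-1,1)$ on which no source acts:
\begin{equation}\label{BC}
\begin{cases}
y_t=A(y,y_x)y_{xx}+B(y,y_x)\qquad\text{in }I\times(0,T),\\
y(\pm1,\cdot)=g_\pm,\qquad y(\cdot,0)=0.
\end{cases}
\end{equation}
A \emph{trajectory} is a solution for which
$$\|y\|:=|y|_{C^{2,1}(\overline I\times[0,T])}+|y(1,\cdot)|_{H^2(0,T)}+|y(-1,\cdot)|_{H^2(0,T)}<\infty .$$
A \emph{linear trajectory} is defined in the same way with $A=1$ and $B=0$. Let
$$D=\{z\in\mathbb C:\ |\re z|+|\im z|<1\},\qquad D_\eta=(1+\eta)D,$$
and let $\cO^m(D_\eta)$ be the space of holomorphic functions in $H^m(D_\eta)$ that are real on the real axis. We identify these functions with their restrictions to $I$ and write $\cO^m=\cO^m(D)$. Put $\gamma=A^{-1/2}$ and, for small $\psi\in C^2(\overline I)$,
\begin{equation}\label{Phi}
L=\frac12\int_{-1}^1\gamma(\psi,\psi')\,dx,\qquad
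\sigma_\psi(x)=-1+\frac1L\int_{-1}^x\gamma(\psi,\psi')\,dx',\qquad
\Phi(\psi)=\psi\circ\sigma_\psi^{-1}.
\end{equation}
We show in Section \ref{s4} that $\Phi$ is a bijection between neighborhoods of zero in $C^2(\overline I)$. It describes the small reachable states with no loss of domain or of regularity.

\begin{theorem}\label{th2}
Let $n=1$ and assume {\bf (A)}. There exist $\rho,C>0$ such that:
\begin{enumerate}
\item[(i)] every trajectory with $\|y\|\le\rho$ satisfies $\Phi(y(\cdot,T))\in\cO^4$ and $|\Phi(y(\cdot,T))|_{\cO^4}\le C\|y\|$;
\item[(ii)] every $\Psi\in\cO^4$ with $|\Psi|_{\cO^4}\le\rho$ equals $\Phi(y(\cdot,T))$ for a trajectory with $\|y\|\le C|\Psi|_{\cO^4}$.
\end{enumerate}
\end{theorem}

This yields, up to a constant factor, the size of the targets to which the estimate \eqref{quad} extends.

\begin{theorem}\label{th3}
Let $n=1$ and assume {\bf (A)}. There exist $\rho,c,C,\eta_0>0$ such that, for all $0<\eta\le\eta_0$:
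\begin{enumerate}
\item[(i)] if $\eps:=|\psi|_{\cO^6(D_\eta)}\le c\eta^{1/k}$, then there are a trajectory $y$ and a linear trajectory $w$ with
$$y(\cdot,T)=w(\cdot,T)=\psi,\qquad \|y\|+\|w\|\le C\eps,\qquad\|y-w\|\le C\eps^2;$$
\item[(ii)] there is a $\psi$ with $|\psi|_{\cO^6(D_\eta)}\le C\eta^{1/k}$ that is the final state of a linear trajectory with $\|w\|\le C\eta^{1/k}$, but of no trajectory with $\|y\|\le\rho$.
\end{enumerate}
\end{theorem}

For instance, for the curve shortening flow $y_t=(\arctan y_x)_x$, the coordinate $\sigma_\psi$ is the normalized arc length along the graph of $\psi$, and the threshold is $\eta^{1/2}$.

Let us compare with earlier work. The reachable states of the heat equation on an interval were related to holomorphic functions in \cite{MRR,DE}. They were characterized in \cite{HO}, and smoother controls are considered in \cite{KNT}. Balls are treated in \cite{SW}. Small holomorphic targets are known to be reachable for several classes of semi-linear equations \cite{LR,ELT,LRR,ET}. The closest result is \cite[Theorem 1.2]{ET}, which allows gradient terms and reaches small targets that are holomorphic on any slightly wider domain, with an unspecified dependence of their size on the margin. In all of these papers the principal part is linear. Theorem \ref{th3} shows that a margin is needed once it is not, and gives the sharp dependence. We know of no earlier description of the reachable set for a nonlinear principal part.

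We use two independent methods.

\smallskip
{\it The local method.} The target defines a Riemannian metric $A^{-1}$. Near $x_*$, a solution extends to a complex wedge determined by this metric, and we locate the wedge with relative error $o(r)$ at distance $r$ from $x_*$. For suitable targets it contains points at which the linear state is singular. The contour deformations follow \cite{SW,ET}, and complex domains that grow like $\sqrt t$ appear in \cite{GK}. The new point is an estimate for second derivatives that is precise enough as the wedge approaches its critical aperture.

\smallskip
{\it The intrinsic method.} For $n=1$ we apply \eqref{Phi} at each time. This is a state-dependent Liouville transformation, similar to the arc length formulation of \cite{HLS}. It produces a nonlocal semi-linear equation, which we solve on the closed square $\overline D$.

\smallskip
Section \ref{s2} contains the proof of Theorem \ref{th1}. Section \ref{s3} collects linear estimates on $D$, and Section \ref{s4} uses them to prove Theorems \ref{th2} and \ref{th3}.

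\section{The local method for non-reachability}\label{s2}

We may assume $\delta<1/2$. Let $K(z,t)=(4\pi t)^{-n/2}\exp(-\sum_jz_j^2/4t)$ for $z\in\mathbb C^n$ and $t>0$, and let $K=0$ for $t\le0$. For $x,b\in\R^n$ and $t>0$,
\begin{equation}\label{mod}
|K(x+ib,t)|=(4\pi t)^{-n/2}e^{(|b|^2-|x|^2)/4t}.
\end{equation}

We begin with the singularities of linear states. Let $\cV$ be the Fr\'echet space of all $v\in C^\infty(\R^n\times[0,T])$ that vanish for $t\le T/2$. Let $w^v$ be the state of \eqref{LIN} at time $T$ when $y_0=0$. It is smooth in $\Omega$ and analytic in $\Omega\setminus S$.

\begin{lemma}\label{sing}
Let $x_*\in S$.
\begin{enumerate}
\item[(i)] The continuous linear map $v\mapsto(w^v,\nabla w^v,\nabla^2w^v)(x_*)$ is onto the space of $2$-jets.
\item[(ii)] There is an $r_0>0$ with the following property. If $x_0\notin S$, $b\in\R^n$ and $|x_0-x_*|=|b|\le r_0$, then the set of $v$ for which $\lambda\mapsto w^v(x_0+\lambda b)$ continues analytically from $0$ along the segment $[0,i]$ is meagre in $\cV$.
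\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $P$ be a constant coefficient operator with $Pw^v(x_*)=0$ for all $v$, and let $K_\Omega$ be the Dirichlet heat kernel. Then $P_xK_\Omega(x_*,x',t)=0$ whenever $\xi_0(x')>0$ and $0<t<T/2$. By analyticity in $x'$, this holds for all $x'\in\Omega$. Integrating against $\phi\in C_0^\infty(\Omega)$ and letting $t\to0$ gives $P\phi(x_*)=0$. Thus $P=0$.

(ii) For $m\ge1$, let $\cV_m$ be the set of $v$ for which the function extends holomorphically to the $1/m$-neighborhood of $[0,i]$ with modulus at most $m$. This set is convex and symmetric, and it is closed by Montel's theorem. It suffices to show that it contains no neighborhood of $0$.

Put $\theta=1+1/(2m)$, and choose $x_1$ with $\xi_0(x_1)>0$ and $|x_0-x_1|<\theta|b|$. Choose a function $\chi$ that vanishes near $x_1$, with $1-\chi\in C_0^\infty(\{\xi_0>0\})$. For $0<h<T/2$, set $K_h(x,t)=K(x-x_1,t-T+h)$. Let $R_h$ solve the heat equation in $Q$ with zero initial datum and $R_h=K_h$ on $\Sigma$. Then $\chi K_h-R_h$ solves \eqref{LIN} with the control
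$$v_h=-\xi_0^{-1}(2\nabla\chi\cdot\nabla K_h+K_h\Delta\chi),$$
and $v_h\to0$ in $\cV$ as $h\to0$. By the maximum principle, $\sup|R_h|\to0$. The interior derivative estimates for the heat equation then show that $R_h(\cdot,T)$ extends to a complex ball centered at $x_*$ and tends to zero there. The radius of this ball depends only on $x_*$, $\Omega$ and $T$, and we call it $3r_0$. On the other hand, $|K(x_0+i\theta b-x_1,h)|\to\infty$ by \eqref{mod}. Hence $v_h\notin\cV_m$ for small $h$.
\end{proof}

Next we estimate heat potentials in a wedge of nearly critical aperture. Let $0<\mu\le1/2$ and $\Pi=(-5,5)^{n-1}\times(0,5)$, and set
$$\beta(x,t)=\min\Big\{(1-\mu)x_n,\ \frac{5-|x_1|}2,\dots,\frac{5-|x_n|}2,\ \sqrt t\Big\},\qquad d(z,t)=\beta(\re z,t)-|\im z|.$$
Let $\cD=\{(z,t)\in\mathbb C^n\times(0,4]:d(z,t)>0\}$. Its set of real points is $\Pi\times(0,4]$. For Borel functions on $\cD$ that are holomorphic in $z$, put
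$$[G]=\sup_{\cD}d^{\delta}|G|,\qquad \|W\|_\mu=\mu^{\frac{1+\delta}2}\sup_{\cD}(|W|+|\nabla W|)+\mu[\nabla^2W].$$
Finally, let $\cK G(z,t)=\int_0^t\int_{\R^n}K(z-x',t-s)G(x',s)\,dx'ds$.

\begin{lemma}\label{duh}
The following estimates hold with $C$ depending only on $n$ and $\delta$.
\begin{enumerate}
\item[(i)] $\|\cK(1_\Pi G)\|_\mu\le C\mu^{-1/2}[G]$.
\item[(ii)] If $G\in L^\infty(\R^n\times(0,4))$ vanishes on $\Pi\times(0,4)$ and $\phi\in C_0^2(\R^n)$, then $\|\cK G\|_\mu\le C|G|_{L^\infty}$ and $\|e^{t\Delta}\phi\|_\mu\le C|\phi|_{C^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(z_0,t)\in\cD$ and $0<s<t$. Write $d=d(z_0,t)$, $\tau=t-s$ and $\varrho=d+\sqrt{\mu\tau}$. The inner integral in the definition of $\cK$ is an entire function $J(z)$. We bound it at points $z=x+ib$ with $|z-z_0|\le\varrho/4$. Since $\beta$ is $1$-Lipschitz in $x$, these points satisfy
\begin{equation}\label{b}
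|b|+\varrho/4\le\beta(x,t)+\sqrt{\mu\tau}.
\end{equation}
We write $h=x-x'$. By convexity,
\begin{equation}\label{cvx}
\big((1-\mu)p+\sqrt{\mu\tau}\big)^2\le(1-\mu)p^2+\tau,\qquad \big(p/2+\sqrt{\mu\tau}\big)^2\le p^2/2+\tau\qquad(p\ge0).
\end{equation}

{\bf Step 1.} To prove (i), we apply Cauchy's theorem on each line parallel to $b$ and replace $\Pi$ by the contour
$$x'\mapsto x'+i\varphi(x')\frac b{|b|},\qquad\varphi(x')=\min\big\{|b|,\ (\beta(x',s)-\varrho/4)_+\big\}.$$
No deformation is needed if $b=0$. The function $\varphi$ is $1$-Lipschitz and has compact support in $\Pi$. On the contour, $d(\cdot,s)\ge\min\{\varrho/4,\beta(x',s)\}$. By \eqref{b},
$$0\le|b|-\varphi(x')\le\max\{(1-\mu)|h_n|,\ |h|/2,\ \sqrt\tau\}+\sqrt{\mu\tau}.$$
By \eqref{mod} and \eqref{cvx}, the modulus of the kernel on the contour is therefore at most
$$C\tau^{-n/2}\exp\Big(-\frac{\mu h_n^2+\frac12\sum_{j<n}h_j^2}{4\tau}\Big).$$
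This is $C\mu^{-1/2}$ times a Gaussian probability density in $x'$, with mean $x$ and with all variances at least $\tau$.

A real Gaussian variable $X$ with mean $m$ and variance at least $\tau$ satisfies $\mathbb E|X|^{-\delta}\le C(|m|+\sqrt\tau)^{-\delta}$. We apply this to $x_n'$ and to $5\pm x_j'$. Their means are at least $d-\varrho/4$, so that $|m|+\sqrt\tau\ge3\varrho/4$. Thus $|J(z)|\le C\mu^{-1/2}(\varrho^{-\delta}+s^{-\delta/2})[G]$, and Cauchy's inequalities give
$$|\nabla^jJ(z_0)|\le C\mu^{-1/2}\varrho^{-j}\big(\varrho^{-\delta}+s^{-\delta/2}\big)[G],\qquad j=0,1,2.$$

For $j\le1$, the integral of $\varrho^{-j}(\varrho^{-\delta}+s^{-\delta/2})$ over $s\in(0,t)$ is at most $C\mu^{-(1+\delta)/2}$. For $j=2$ we have $\int_0^t\varrho^{-2-\delta}ds\le C\mu^{-1}d^{-\delta}$. Splitting at $s=t/2$ and using $d\le\sqrt t$, we also have
$$\int_0^t\varrho^{-2}s^{-\delta/2}ds\le C\mu^{-1}t^{-\delta/2}\log(2+t/d^2)\le C\mu^{-1}d^{-\delta}.$$
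This proves (i).

{\bf Step 2.} For (ii) we do not deform. Let $x'\notin\Pi$. If $|x_j'|\ge5$ for some $j$, then \eqref{b} and \eqref{cvx} give $|b|^2\le|h|^2/2+\tau$. If $x_n'\le0$, we use instead
$$|b|^2\le(x_n)_+^2+\tau,\qquad h_n^2\ge(x_n)_+^2+(x_n'-\min\{x_n,0\})^2 .$$
It follows that $\int_{\R^n\setminus\Pi}|K(z-x',\tau)|\,dx'\le C$. Hence $|\nabla^jJ(z_0)|\le C\varrho^{-j}|G|_{L^\infty}$, and integration in $s$ gives the first bound. For the second, we put the derivatives on $\phi$ and use $|\im z|\le\sqrt t$ on $\cD$.
\end{proof}

\begin{proposition}\label{wedge}
Let $y\in C^{3+\delta,\frac{3+\delta}2}(\{|x|\le r_1\}\times[-r_1,0])$ satisfy
$$y_t=\tilde A(x,y,\nabla y):\nabla^2y+\tilde B(x,y,\nabla y)\qquad\text{for }x_n>0,$$
where the symmetric matrix $\tilde A$ and the function $\tilde B$ are analytic near $(0,y(0,0),\nabla y(0,0))$. Suppose that
$$\tilde A(x,y(x,0),\nabla y(x,0))=\Id+O(|x|^2).$$
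Then, for every $c>0$ and all sufficiently small $r>0$, the function $y(\cdot,0)$ extends holomorphically to
\begin{equation}\label{W}
\big\{z\in\mathbb C^n:\ |\re z-re_n|<r/2,\ \ |\im z|<(1-cr)\re z_n\big\},
\end{equation}
where $e_n=(0,\dots,0,1)$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $y$ and $c$, but not on $r$.

{\bf Step 1.} Let $p$ be the Taylor polynomial of $y$ at $(0,0)$ formed by the monomials $x^\alpha t^j$ with $|\alpha|+2j\le3$. Then
\begin{equation}\label{tay}
|\partial_x^\alpha\partial_t^j(y-p)|\le C(|x|+|t|^{1/2})^{3+\delta-|\alpha|-2j},\qquad|\alpha|+2j\le2 .
\end{equation}
Let $b_0$ be the gradient of $\tilde A(0,y(0,0),\zeta):\nabla^2y(0,0)+\tilde B(0,y(0,0),\zeta)$ at $\zeta=\nabla y(0,0)$. For $x_n>0$, the function $q=e^{b_0\cdot x/2}(y-p)$ solves an equation
$$q_t-\Delta q=A_1(x,t,q,\nabla q):\nabla^2q+B_1(x,t,q,\nabla q),$$
with $A_1$ and $B_1$ analytic near the origin. The choice of $b_0$ gives $\nabla_\zeta B_1(0)=0$. By \eqref{tay} and the hypotheses, $A_1(x,0,0,0)$ and $B_1(x,0,0,0)$ are $O(|x|^{1+\delta})$ for $x_n>0$. By analyticity, $A_1(x,t,0,0)$ and $B_1(x,t,0,0)$ are then $O(|x|^2+|t|)$, also for complex $x$.

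Set $W(x,t)=r^{-3}q(rx,r^2(t-4))$. By \eqref{tay}, $|W|_{C^{2,1}}\le Cr^\delta$ on $[-6,6]^n\times[0,4]$. In $\Pi\times(0,4)$,
$$W_t-\Delta W=\cG(W):=A_2(x,t,\mathbf j W):\nabla^2W+B_2(x,t,\mathbf j W),\qquad\mathbf jW=(W,\nabla W),$$
where $A_2$ and $rB_2$ are the values of $A_1$ and $B_1$ at $(rx,r^2(t-4),r^3W,r^2\nabla W)$. For $(z,t)\in\cD$ and complex $|\mathbf j|\le1/r$, we therefore have
\begin{equation}\label{AB}
|A_2(z,t,0)|\le Cr^2,\qquad|B_2(z,t,0)|\le Cr,\qquad|\nabla_{\mathbf j}A_2|+|\nabla_{\mathbf j}B_2|\le Cr^2 .
\end{equation}

{\bf Step 2.} Take $\mu=cr$, and take $\chi\in C_0^\infty((-6,6)^n)$ equal to $1$ on $\Pi$. By Duhamel's formula for $\chi W$, on $\Pi\times(0,4]$ we have
$$W=W_0+\cK(1_\Pi\cG(W)),\qquad W_0=e^{t\Delta}(\chi W(\cdot,0))+\cK\big(1_{\R^n\setminus\Pi}(\partial_t-\Delta)(\chi W)\big).$$
By Lemma \ref{duh}(ii), $\|W_0\|_\mu\le C_0r^\delta$ for some $C_0>0$. On the ball $\|Z\|_\mu\le2C_0r^\delta$, we have $|\mathbf jZ|\le Cr^{(\delta-1)/2}$ and $[\nabla^2Z]\le Cr^{\delta-1}$. For two elements of this ball, \eqref{AB} gives
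$$[\cG(Z_1)-\cG(Z_2)]\le Cr^2\big(r^{\frac{\delta-1}2}r^{-1}+r^{\delta-1}r^{-\frac{1+\delta}2}\big)\|Z_1-Z_2\|_\mu\le Cr^{\frac{1+\delta}2}\|Z_1-Z_2\|_\mu .$$
By Lemma \ref{duh}(i), the map $Z\mapsto W_0+\cK(1_\Pi\cG(Z))$ has Lipschitz constant at most $Cr^{\delta/2}$ on the ball. Moreover $\|\cK(1_\Pi\cG(0))\|_\mu\le Cr^{1/2}=o(r^\delta)$. For small $r$, the map thus has a fixed point $\widetilde W$ in the ball.

{\bf Step 3.} On $\Pi\times(0,4]$, the difference $Z=\widetilde W-W$ equals $\cK H$, where $H=1_\Pi(\cG(\widetilde W)-\cG(W))$. We have $H\in L^2$ because $2\delta<1$. Since $\nabla^2W$ is bounded, \eqref{AB} gives
$$|H|\le Cr(|Z|+|\nabla Z|+|\nabla^2Z|).$$
The $L^2$ regularity estimate for the heat equation on $\R^n$ yields $|H|_{L^2}\le Cr|H|_{L^2}$. Hence $H=0$ for small $r$, and $\widetilde W(\cdot,4)$ extends $W(\cdot,4)$. Since $\beta(x,4)=(1-cr)x_n$ for $|x-e_n|<1/2$, the proposition follows.
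\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
{\bf Step 1.} Call a pair $(x_*,\nu)$, with $x_*\in S$ and $|\nu|=1$, \emph{exposed} if, for some $R>0$, the set $S$ lies in the closed ball of center $x_*-R\nu$ and radius $R$. The vectors $\nu$ of exposed pairs are dense in the unit sphere. Indeed, to approximate $\nu_0$, take a point of $S$ farthest from $-R'\nu_0$ and let $R'\to\infty$. We now choose an exposed pair and a non-empty open set $\mathcal U\subset\cV$.

\emph{Case 1: the trace-free part of $A$ does not vanish identically near the origin.} Let $A^\circ$ be the first nonzero homogeneous term of its Taylor series. At some point, $A^\circ$ has a negative eigenvalue. By Lemma \ref{sing}(i), there is an exposed pair for which
$$\mathcal U=\{v:\ A^\circ(w^v,\nabla w^v)(x_*)\nu\cdot\nu<0\}\neq\emptyset .$$

\emph{Case 2: $A=\alpha\,\Id$ near the origin.} Let $\alpha_k$ be the first nonzero homogeneous term of $\alpha-1$. Take any exposed pair, and set
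$$\mathcal U=\{v:\ \partial_\nu[\alpha_k(w^v,\nabla w^v)](x_*)>0\}.$$
The derivative here equals $\partial_s\alpha_k\,\partial_\nu w^v+\nabla_\zeta\alpha_k\cdot\nabla^2w^v\nu$. If $\nabla_\zeta\alpha_k\not\equiv0$, it can be made positive by the choice of the Hessian. Otherwise $\alpha_k$ is a nonzero multiple of $s^k$, and we choose the gradient. Thus $\mathcal U\ne\emptyset$ by Lemma \ref{sing}(i).

Let $E$ be a countable dense subset of the unit sphere containing $\nu$. By Lemma \ref{sing}(ii) and Baire's theorem, there is a $v\in\mathcal U$ such that
\begin{equation}\label{no}
\lambda\mapsto w^v(x_*+r\nu+\lambda re)\quad\text{does not continue analytically along }[0,i]
\end{equation}
for any $e\in E$ and any rational $r\in(0,r_0]$. We fix this $v$, and use Euclidean coordinates in which $x_*=0$ and $\nu=e_n$.

{\bf Step 2.} For small $\eps>0$, consider the metric $\mathsf g=A(\eps w^v,\eps\nabla w^v)^{-1}$ near $0$. Let $\Gamma=O(\eps)$ be the bilinear map given by its Christoffel symbols at $0$. Write $\mathsf g(0)=M^\top M$, with $M=\Id+O(\eps)$ upper triangular. In the coordinates
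$$\Xi(x)=M\big(x+\tfrac12\Gamma(x,x)\big),$$
the metric is $\Id+O(|\Xi|^2)$. On $S$ we have $x_n\le-|x|^2/(2R)$, and hence $\Xi_n\le0$ if $\eps$ is small.

Suppose that a function $y$ as in the second assertion of the theorem exists. The principal coefficients of the equation transform as the inverse metric. Hence Proposition \ref{wedge} applies to $y(\Xi^{-1}(\cdot),T+\cdot)$, and $w^v\circ\Xi^{-1}$ extends holomorphically to the set \eqref{W}.

{\bf Step 3.} To contradict \eqref{no}, it suffices to find $e\in E$ and $c>0$ such that, for all small $r$, the curve
$$z(\theta)=\Xi(re_n+i\theta re),\qquad0\le\theta\le1,$$
lies in the set \eqref{W}. The condition $|\re z-re_n|<r/2$ holds for small $\eps$ and $r$.

In Case 1, $M_{nn}^{-2}=\mathsf g(0)^{-1}e_n\cdot e_n$. For small $\eps$, this is less than the mean of the eigenvalues of $\mathsf g(0)^{-1}$, because $v\in\mathcal U$. So the least eigenvalue of $\mathsf g(0)$ is less than $M_{nn}^2$, and some $e\in E$ satisfies $|Me|<M_{nn}$. Then
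$$\frac{|\im z|}{\re z_n}\le\frac{|Me|}{M_{nn}}+O(r),$$
and we may take $c=1$.

In Case 2, $M$ is scalar. For small $\eps$, we have $\Gamma^n_{nn}=-\frac12\partial_n\log\alpha(\eps w^v,\eps\nabla w^v)(0)<0$, because $v\in\mathcal U$. With $e=e_n$,
$$\frac{|\im z|}{\re z_n}=\frac{\theta\,|e_n+r\Gamma(e_n,e_n)|}{1+\frac12r(1-\theta^2)\Gamma^n_{nn}}\le1+\frac r2\Gamma^n_{nn}+O(r^2),$$
and we may take $c=-\Gamma^n_{nn}/4$.

The smallness conditions on $\eps$ do not involve $y$. This proves the second assertion of Theorem \ref{th1}, which contains the first.
\end{proof}

\section{Estimates for the heat equation on a complex square}\label{s3}

From now on $n=1$, and constants depend only on $T$ and the equation. We write $H^m=H^m(-\infty,T)$ and $\cC^j=C^j(\overline I;H^0)$. Let $\cB^j$ be the space of holomorphic maps $D\to H^1$ whose derivatives up to order $j$ are continuous on $\overline D$, with the supremum norm of these derivatives. Since $H^1$ is a Banach algebra, so is $\cB^j$.

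\begin{lemma}\label{heat}
There is a bounded linear operator $\cH:(H^2)^2\times\cB^1\to\cB^2$ such that $Y=\cH(g,F)$ solves
$$Y_t=Y_{zz}+F,\qquad Y(\pm1,\cdot)=g_\pm .$$
If the data vanish for $t\le t_0$, or are real for real $z$, then the same is true of $Y$.

Moreover, let $Z\in C^{2,1}(\overline I\times(-\infty,T])$ vanish for $t\le t_0$ and for $x=\pm1$. If $Z_t-Z_{xx}$ has a continuous $x$-derivative, then
\begin{equation}\label{real}
|Z|_{\cC^2}\le C|Z_t-Z_{xx}|_{\cC^1}.
\end{equation}
\end{lemma}

\begin{proof}
By dilation and Runge's theorem, polynomials in $z$ with coefficients in $H^1$ are dense in $\cB^1$. So we may assume that $F$ is such a polynomial. Extend the data to $t\in\R$ by a bounded extension operator, and take the Fourier transform in $t$. We must solve $\hat Y''=\lambda\hat Y-\hat F$ with $\hat Y(\pm1)=\hat g_\pm$, for $\lambda\in i\R$. For $\re\lambda\ge0$, write $\lambda=\kappa^2$ with $|\arg\kappa|\le\pi/4$, and put
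$$m(z,\zeta)=\frac{\sinh(\kappa(1+z))\cosh(\kappa(1-\zeta))}{\sinh2\kappa}.$$
The Green function representation and one integration by parts give
\begin{equation}\label{green}
\begin{aligned}
\hat Y''(z)={}&m(z,1)\big(\lambda\hat g_+-\hat F(1)\big)+m(-z,1)\big(\lambda\hat g_--\hat F(-1)\big)\\
&+\int_z^1m(z,\zeta)\hat F'(\zeta)\,d\zeta-\int_{-1}^zm(-z,-\zeta)\hat F'(\zeta)\,d\zeta,
\end{aligned}
\end{equation}
where the integrals are taken along segments.

Let $z\in\overline D$ and $\zeta\in[z,1]$. The numbers $1+z$, $1-\zeta$ and $\zeta-z$ lie in the sector $|\arg|\le\pi/4$, so their products with $\kappa$ have nonnegative real parts. Hence $|m(z,\zeta)|\le C|e^{-\kappa(\zeta-z)}|\le C$ for $|\kappa|\ge1$. The function $m$ is also bounded for $|\kappa|\le1$.

Thus the Fourier multipliers in \eqref{green} are uniformly bounded on $L^2(\R)$ and $H^1(\R)$, and they are strongly continuous in $(z,\zeta)$. They are holomorphic in $\re\lambda>0$, and hence causal by the Paley--Wiener theorem. This bounds $Y_{zz}$ in $\cB^0$, and $Y$ is recovered from $Y_{zz}$ and $g_\pm$. For \eqref{real}, extend $Z_t-Z_{xx}$ by zero to $t>T$, solve the Dirichlet problem, and use \eqref{green} with $z\in\overline I$ in $L^2(\R)$.
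\end{proof}

The next lemma rests on an energy identity for the square. It is related to the isometry for a sector found in \cite{AHS}.

\begin{lemma}\label{trace}
If the data are real for real $z$ and vanish for $t\le t_0$, then $Y=\cH(g,F)$ satisfies
$$|Y_t(\cdot,T)|_{\cO^2}\le C(|g|_{H^2}+|F|_{\cB^1}).$$
\end{lemma}

\begin{proof}
Since $Y_t=Y_{zz}+F$ is bounded, it suffices to estimate $q=Y_{zzt}$ in $L^2(D)$ at time $T$. Put $G=F_{zt}$. Then $q_t=q_{zz}+G_z$. By Lemma \ref{heat}, the norms of $q$ and $G$ in $C(\overline D;H^0)$ are bounded by the right-hand side of the claimed inequality.

First mollify in $t$, using past values only, and let $0<\theta<1$. Since $\partial_z\overline q=0$, Green's formula gives
$$\frac d{dt}\int_{\theta D}|q|^2=\re\oint_{\partial(\theta D)}\overline q\,(q_z+G)\,i\,d\overline z .$$
We have $i\,d\overline z=-dz$ on the sides in the first and third quadrants, and $i\,d\overline z=dz$ on the other two. Also $\re(\overline qq_z\,dz)=\frac12d|q|^2$. Therefore
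$$\frac d{dt}\int_{\theta D}|q|^2=|q(\theta)|^2+|q(-\theta)|^2-|q(i\theta)|^2-|q(-i\theta)|^2+\re\oint_{\partial(\theta D)}\overline q\,G\,i\,d\overline z .$$
Integration in time gives the required bound, uniformly in $\theta$ and in the mollification. The mollifications of $Y_t$ converge uniformly on $\overline D$ at time $T$, so their $z$-derivatives converge uniformly on $\theta D$. We pass to the limit and then let $\theta\to1$.
\end{proof}

Let $H^m_*$ be the space of real pairs $h\in(H^m)^2$ that vanish for $t\le T/2$. We use the theorem of Hartmann and Orsoni \cite{HO}: in any positive time, the states reached from zero by the heat equation on $I$, with complex $L^2$ Dirichlet controls at both ends, are exactly the holomorphic functions in $L^2(D)$. The next lemma is a routine consequence (compare \cite{KNT}).

\begin{lemma}\label{right}
For $m=2,3$, there is a bounded linear operator $\mathcal R_m:\cO^{2m}\to H^m_*$ such that $\cH(\mathcal R_m\psi,0)(\cdot,T)=\psi$.
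\end{lemma}

\begin{proof}
Reach $\psi^{(2m)}$ on $(T/2,T)$ by the $L^2$ control of least norm. This control is real, and it depends linearly and boundedly on $\psi$ by the closed graph theorem. Integrating the solution $m$ times in $t$ gives a solution $w$ with boundary values in $H_*^m$ and $\partial_x^{2m}w(\cdot,T)=\psi^{(2m)}$.

It remains to reach the polynomial $\psi-w(\cdot,T)$, which has degree less than $2m$. As in \cite{MRR}, for $e\in\{0,1\}$ the solution $\sum_{l\ge0}\vartheta^{(l)}(t)x^{2l+e}/(2l+e)!$ reaches a nonzero multiple of $x^{2j+e}$. Here $\vartheta$ is of Gevrey class $3/2$, vanishes for $t\le T/2$, and equals $(t-T)^j$ near $T$.
\end{proof}

\section{The intrinsic method for controllability approximation}\label{s4}

We first invert $\Phi$. If $Y=\Phi(\psi)$, $X=\sigma_\psi^{-1}$ and $P=\psi'\circ X$, then
\begin{equation}\label{inv}
P=\frac{\gamma(Y,P)Y'}L,\qquad\frac1L=\frac12\int_{-1}^1\frac{d\sigma}{\gamma(Y,P)},\qquad X(\sigma)=-1+\int_{-1}^\sigma\frac{L\,d\sigma'}{\gamma(Y,P)} .
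\end{equation}
Conversely, let $Y$ be small in $C^2(\overline I)$. Substituting the second equation into the first gives a contraction for small $P\in C^1(\overline I)$. Its fixed point depends analytically on $Y$, and $\psi=Y\circ X^{-1}$ satisfies $\Phi(\psi)=Y$. So $\Phi$ is a bijection between neighborhoods of zero. The same contraction applies to holomorphic $Y$ that are small in $C^2(\overline D)$, and gives a holomorphic $X$ with $X'\neq0$. It also applies to small $Y\in\cB^2$, and gives $P\in\cB^1$ and $L-1\in H^1$. Note that the first equation alone expresses $P$, and hence $X'$, as an analytic function of $(L,Y,Y')$.

For a function $y$ on $\overline I\times(-\infty,T]$, let $\sigma(x,t)$ and $L(t)$ be given by \eqref{Phi} with $\psi=y(\cdot,t)$. Define $\tau$ and $Y$ by
\begin{equation}\label{chg}
\tau(t)=T-\int_t^TL^{-2}dt',\qquad y(x,t)=Y(\sigma(x,t),\tau(t)).
\end{equation}
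By \eqref{inv}, $Y$ also determines $y$.

\begin{lemma}\label{red}
If one of $y$ and $Y$ is small in $C^{2,1}$, then so is the other, their norms are comparable, and
\begin{equation}\label{near}
|\sigma-x|_{C^{2,1}}+|\tau'-1|_{C^1}\le C|y|_{C^{2,1}} .
\end{equation}
In that case, $y_t=Ay_{xx}+B$ if and only if $Y_\tau=Y_{\sigma\sigma}+F[Y]$. Here $F$ acts at each fixed time and has the following properties.
\begin{enumerate}
\item[(a)] Near zero, $F$ is analytic from $C^2(\overline I)$ to $C^1(\overline I)$ and from $\cB^2$ to $\cB^1$. It vanishes to second order at zero.
\item[(b)] If $Y_1$ and $Y_2$ have $C^2(\overline I)$ norms at most a small number $\kappa$ at all times, then $|F[Y_1]-F[Y_2]|_{\cC^1}\le C\kappa|Y_1-Y_2|_{\cC^2}$.
\item[(c)] If $\Psi$ is holomorphic and $\kappa=|\Psi|_{C^2(\overline D)}$ is small, then $|F[\Psi]|+|F[\Psi]'|\le C\kappa^2$ and $|F[\Psi]''|\le C\kappa(\kappa+|\Psi'''|)$ in $D$.
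\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1.} For smooth $y$, integration by parts gives
$$\partial_t\int_{-1}^x\gamma(y,y_x)\,dx'=\gamma_\zeta y_t+\mathcal Ey_t,\qquad\mathcal Eh(x)=\int_{-1}^x\big(\gamma_s-\partial_x\gamma_\zeta\big)h\,dx'-(\gamma_\zeta h)(-1),$$
where $\gamma_s$ and $\gamma_\zeta$ are evaluated at $(y,y_x)$. By approximation, this holds for $y\in C^{2,1}$. Hence
$$L\sigma_t=\gamma_\zeta y_t+\mathcal My_t,\qquad\mathcal Mh=\mathcal Eh-\frac{\sigma+1}2(\gamma_\zeta h+\mathcal Eh)(1).$$
Together with $L\sigma_x=\gamma$, this proves \eqref{near} and the bound for $Y$.

Conversely, let $Y$ be small in $C^{2,1}$, and write $X_\sigma=\Theta(L,Y,Y_\sigma)$, with $\Theta$ analytic and $\Theta(L,0,0)=L$. The same integration by parts shows that $\int_{-1}^\sigma\Theta(L,Y,Y_\sigma)\,d\sigma'$ is a $C^1$ function of $(L,\sigma,\tau)$. The implicit function theorem, applied to $\int_{-1}^1\Theta\,d\sigma=2$, shows that $L$ is $C^1$ in $\tau$. Then $|X-\sigma|_{C^{2,1}}\le C|Y|_{C^{2,1}}$, and the bound for $y$ follows.

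{\bf Step 2.} Put $V=Ay_{xx}+B$ and $R=y_t-V$, and define
\begin{equation}\label{F}
F[Y]=L^2B-LY_\sigma\big(\gamma_\zeta B-A\gamma_sy_x+\mathcal MV\big).
\end{equation}
Since $A\sigma_x^2=L^{-2}=\tau'$ and $L\sigma_{xx}=\gamma_sy_x+\gamma_\zeta y_{xx}$, the chain rule gives
$$L^{-2}\big(Y_\tau-Y_{\sigma\sigma}-F[Y]\big)=R-L^{-1}Y_\sigma(\gamma_\zeta R+\mathcal MR).$$
At each time, the last term is at most $\frac12\sup_x|R|$ in modulus, because $Y_\sigma$ is small. So the two equations are equivalent.

{\bf Step 3.} In \eqref{F}, substitute $y=Y$, $y_x=P$, $y_{xx}=P'/X'$ and $dx=X'd\sigma$. This gives
$$F[Y](\sigma)=\mathcal F\Big(\sigma;\ Y(\sigma),\ Y'(\sigma),\ \int_{-1}^\sigma e(L,Y,Y',Y'')\,d\sigma',\ \mathbf c\Big).$$
Here $e$ is analytic and $e(L,0,0,0)=0$. The vector $\mathbf c$ consists of $L-1$, the integral $\int_{-1}^1e\,d\sigma$, and the values of $Y,Y',Y''$ at $\pm1$. The function $\mathcal F$ is affine in $\sigma$ and analytic in the other variables. It vanishes to second order in those variables, because $B$ vanishes to second order at the origin. Now (a) and (c) follow from the algebra property and the chain rule.

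For (b), let $\mathbf d=\sum_{j\le2}|\partial_\sigma^j(Y_1-Y_2)|$. The two values of $L$ differ by at most $C\int_I\mathbf d$. Hence $F[Y_1]-F[Y_2]$ and its $\sigma$-derivative are bounded at $\sigma$ by
$$C\kappa\Big(\mathbf d(\sigma)+\mathbf d(1)+\mathbf d(-1)+\int_I\mathbf d\Big).$$
Taking $L^2$ norms in time proves (b).
\end{proof}

By (a) and Lemma \ref{heat}, for small $g\in(H^2)^2$ the equation $Y=\cH(g,F[Y])$ has a unique small solution $Y^g\in\cB^2$. It depends analytically on $g$, and
\begin{equation}\label{Yg}
|Y^g-\cH(g,0)|_{\cB^2}\le C|g|^2_{H^2}.
\end{equation}
If $g$ is real and vanishes for $\tau\le t_0$, then $Y^g$ has the same properties on $\overline I$. Also $|Y^g|_{C^{2,1}}\le C|g|_{H^2}$, since $Y^g_\tau=Y^g_{zz}+F[Y^g]\in\cB^0$.

\begin{lemma}\label{hit}
Let $h\in H^2_*$ and $\Psi\in\cO^4$ be small, and let $\psi=\cH(h,0)(\cdot,T)$. Then there is a $g\in H^2_*$ with $Y^g(\cdot,T)=\Psi$ and
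$$|g-h|_{H^2}\le C\big(|\Psi-\psi|_{\cO^4}+|\Psi|_{\cO^4}^2+|h|_{H^2}^2\big).$$
\end{lemma}

\begin{proof}
By Lemma \ref{trace}, $|\psi|_{\cO^4}\le C|h|_{H^2}$. By the same lemma,
$$N(g)=\partial_\tau\cH(0,F[Y^g])(\cdot,T)$$
is an analytic map into $\cO^2$ that vanishes to second order at zero. By (c) and the embedding $\cO^4\subset C^2(\overline D)$, we have $|F[\Psi]|_{\cO^2}\le C|\Psi|^2_{\cO^4}$. Let $\mathcal J\phi$ be the second primitive of $\phi$ that vanishes at $\pm1$. The contraction principle gives a small solution of
$$g=h+\mathcal R_2\big(\Psi-\psi+\mathcal J(F[\Psi]-N(g))\big),$$
and this solution satisfies the stated bound.

By construction, $\cH(g,0)(\cdot,T)=\Psi+\mathcal J(F[\Psi]-N(g))$. So $Z=Y^g(\cdot,T)$ satisfies $Z(\pm1)=\Psi(\pm1)$ and
$$Z''+F[Z]=Y^g_\tau(\cdot,T)=\cH(g,0)_{zz}(\cdot,T)+N(g)=\Psi''+F[\Psi].$$
Thus $Z-\Psi=\mathcal J(F[\Psi]-F[Z])$, and (a) forces $Z=\Psi$.
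\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(i) The equation gives $y_t(\cdot,0)=0$. So the extension of $y$ by zero to $t<0$ is of class $C^{2,1}$ and has boundary values in $H^2$. Define $Y$ by \eqref{chg}, and let $g=Y(\pm1,\cdot)$. By \eqref{near}, $|g|_{H^2}\le C\|y\|$. By Lemma \ref{red}, \eqref{real} and (b),
$$|Y-Y^g|_{\cC^2}\le C\rho|Y-Y^g|_{\cC^2},$$
so that $Y=Y^g$ if $\rho$ is small.

Thus $\Psi=\Phi(y(\cdot,T))=Y^g(\cdot,T)$ is holomorphic in $D$, and $|\Psi|_{C^2(\overline D)}\le C\|y\|$. Lemma \ref{trace} gives $|\Psi''+F[\Psi]|_{\cO^2}\le C\|y\|$. By (c), this bounds first $\Psi'''$ and then $\Psi''''$ in $L^2(D)$ by $C\|y\|$.

(ii) Apply Lemma \ref{hit} with $h=0$, and let $y$ correspond to $Y^g$ through \eqref{chg}. Since $Y^g=0$ for $\tau\le T/2$ and $L$ is close to $1$, we have $y=0$ for $t\le T/4$. By Lemma \ref{red}, $y$ is a trajectory and $\|y\|\le C|\Psi|_{\cO^4}$.
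\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
{\bf Step 1.} Let $\psi$ be as in (i). By the Sobolev embedding, $|\psi|_{C^4(\overline{D_\eta})}\le C\eps$, uniformly in $\eta\le1$. Since $\gamma-1$ vanishes to order $k$, the function $\sigma_\psi$ is holomorphic in $D_\eta$, and for small $c$,
$$|\sigma_\psi-z|_{C^4(\overline{D_\eta})}\le C\eps^k\le\eta/2.$$
The distance from $D$ to $\partial D_\eta$ is $\eta/\sqrt2$. So for $\zeta\in\overline D$, the map $z\mapsto\zeta+z-\sigma_\psi(z)$ is a contraction of $\overline{D_\eta}$. Hence $X=\sigma_\psi^{-1}$ maps $D$ holomorphically into $D_\eta$, and $|X-z|_{C^4(\overline D)}\le C\eps^k$. For $\Psi=\Phi(\psi)=\psi\circ X$, we have
$$\Psi-\psi=(X-z)\int_0^1\psi'\big(z+\theta(X-z)\big)\,d\theta .$$
The maps $z+\theta(X-z)$ are uniformly bi-Lipschitz from $D$ into $D_\eta$ and bounded in $C^4$. Therefore $|\Psi-\psi|_{\cO^4}\le C\eps^{k+1}$.

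{\bf Step 2.} Put $h=\mathcal R_3\psi$ and $w=\cH(h,0)$, so that $|h|_{H^3}+\|w\|\le C\eps$. Lemma \ref{hit} and \eqref{Yg} give a $g\in H^2_*$ with $Y^g(\cdot,T)=\Psi$ and
$$|g-h|_{H^2}+|Y^g-w|_{C^{2,1}}\le C\eps^2 .$$
The trajectory $y$ corresponding to $Y^g$ ends at $\psi$, and
$$y-w=(Y^g-w)(\sigma,\tau)+\big(w(\sigma,\tau)-w(x,t)\big).$$
By \eqref{near}, the first term is $O(\eps^2)$ in the norm $\|\cdot\|$.

For the second term, note that $w_t=\cH(h',0)\in\cB^2$. So $w$, $w_x$ and $w_{xx}=w_t$ are Lipschitz in $(x,t)$ with constant $C\eps$, and by \eqref{near} the term is $O(\eps^2)$ in $C^{2,1}(\overline I\times[0,T])$. Its boundary values are $(\tau-t)\int_0^1h'(t+\theta(\tau-t))\,d\theta$. These are $O(\eps^2)$ in $H^2(0,T)$, because $|h'|_{H^2}+|\tau-t|_{C^2([0,T])}\le C\eps$. This proves (i).

{\bf Step 3.} We turn to (ii). Let $\gamma_k$ be the first nonzero homogeneous term of $\gamma-1$. Set $\ell(z)=\re z+\im z$ and
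$$H_\phi(z)=\int_{-1}^z\gamma_k(\phi,\phi')\,d\zeta-\frac{z+1}2\int_{-1}^1\gamma_k(\phi,\phi')\,d\zeta .$$
As in Case 2 of the proof of Theorem \ref{th1}, there is a real polynomial $\phi_1$ with $H_{\phi_1}''(1)>0$. For small $b>0$, the point $z_0=1-b+ib$ lies on the side $\ell=1$ of $D$. Since $H_{\phi_1}(1)=0$ and $H_{\phi_1}'(1)$ is real,
$$\ell(H_{\phi_1}(z_0))=-H_{\phi_1}''(1)b^2+O(b^3).$$
Fix $b<1/2$ so that this is negative. Using principal branches, put
$$\phi(z)=\phi_1(z)+b_1\big((z_0-z)^{13/2}+(\overline{z_0}-z)^{13/2}\big),$$
with $b_1>0$ so small that $\ell(H_\phi(z_0))=:-2m_0$ is still negative. Then $\phi\in\cO^6$, and $|\phi^{(7)}(z)|\to\infty$ as $z\to z_0$. Our target is
$$\psi(z)=(\eta/m_0)^{1/k}\,\phi\Big(\frac z{1+\eta}\Big).$$
It satisfies $|\psi|_{\cO^6(D_\eta)}\le C\eta^{1/k}$. By Lemma \ref{right}, it is the final state of a linear trajectory with $\|w\|\le C\eta^{1/k}$. It is singular at $z_\eta=(1+\eta)z_0$.

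{\bf Step 4.} The function $\sigma_\psi$ is holomorphic in $D_\eta$, and $|\sigma_\psi-z|_{C^1(\overline{D_\eta})}\le C\eta$. As $\eta\to0$,
$$\sigma_\psi(z_\eta)=z_\eta+\frac\eta{m_0}H_\phi(z_0)+o(\eta),\qquad\text{so that}\qquad\ell(\sigma_\psi(z_\eta))=1-\eta+o(\eta)<1 .$$
On the vertical segment from $\re z_\eta\in I$ to $z_\eta$, the function $\ell\circ\sigma_\psi$ is increasing. The other three inequalities defining $D$ hold on the image of this segment with a margin independent of $\eta$. Hence $\sigma_\psi$ maps the closed segment into the open square $D$.

Suppose that $\psi=y(\cdot,T)$ for a trajectory with $\|y\|\le\rho$, where $\rho$ is small and independent of $\eta$. By Theorem \ref{th2}(i), $\Psi=\Phi(\psi)$ is holomorphic in $D$ and small in $C^2(\overline D)$. By \eqref{inv}, $X$ is then holomorphic in $D$, with $X'\ne0$. The identities $X\circ\sigma_\psi=z$ and $\psi=\Psi\circ\sigma_\psi$ continue from $I$ along the segment. Near its upper end, $\sigma_\psi$ therefore coincides with the local inverse of $X$ at $\sigma_\psi(z_\eta)\in D$. So $\sigma_\psi$, and with it $\psi$, continues holomorphically across $z_\eta$. This contradicts Step 3 and proves (ii).
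\end{proof}

\end{document}
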